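# Identification for generalized varying coefficient partially linear models with up to $n/\log n$ constant coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a *generalized varying coefficient partially linear model* (GVCPLM), at most $d$ of the $p$ coefficients vary with an index and the others are constant. Earlier guarantees for identifying the varying ones require $p^2/n\to0$ or sparse constant coefficients. We allow $p\le cn/\log n$ with no sparsity of the constants. Suppose that the covariates, response and linear predictor are bounded, the design is well conditioned given the index, the link is analytic, and the varying coefficients have known smoothness $r>1/4$. If $d\le n^a$ with $a<2r(4r-1)/\{(2r+1)(4r+1)\}$, the structure is recovered exactly once each varying part has norm at least $C(\sqrt{\log n}/n)^{2r/(4r+1)}$. For logistic regression over this class of designs, that signal strength is optimal when $p$ grows polynomially. The range of $p$ is optimal too: if $p\log n/n\to\infty$, no rule identifies polynomially small signals uniformly. The procedure is not computationally efficient.

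**Keywords:** Bias correction, Minimax lower bound, Selection consistency, Structure identification.

**Mathematics Subject Classification (2010):** 62G08, 62C20, 62J12.

## 1. Introduction

The GVCPLM lets some covariate effects change with an index, such as age, and keeps the others fixed. For a response $Y$, covariates $X\in\mathbb R^p$, an index $T\in[0,1]$ and a known link $g$, it reads

$$g\big(E(Y|X,T)\big)=\eta=\sum_{j=1}^p\beta_jX_j+\sum_{j\in S_2}\gamma_j(T)X_j,\qquad \int_0^1\gamma_j=0. \tag{1.1}$$

We write $\mu=g^{-1}$ and $\phi_j=\beta_j+\gamma_j$, with $\gamma_j=0$ for $j\notin S_2$. The task is to recover $S_2$ from $n$ independent observations.

Wang, Wang and Amin (2018)[20] used the group SCAD with about $q$ splines per coefficient. Let $|S_2|\le d$, and let the $\gamma_j$ have smoothness $r$. Their selection consistency theorem requires, among other conditions,

$$p^2/n\to0,\qquad d^2q^2/n\to0,\qquad \min_{j\in S_2}\|\gamma_j\|_2\gg\sqrt{(p+dq)/n}+dq^{-r}. \tag{1.2}$$

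Lian (2012)[9], Cheng et al. (2014)[4] and Li, Ke and Zhang (2015)[8] allow $p>n$ in varying coefficient models. They need most coefficients to vanish, so they do not cover many nonzero constants.

Many constants are difficult because a nonlinear link turns their estimation error into a bias in the other coefficients. For parametric estimating equations, Lin et al. (2024)[10] showed that the jackknife removes this bias up to dimension about $n^{2/3}$. Dimensions closer to $n$ are reached for particular functionals by Robins et al.[12] and Chang and Kuchibhotla (2026)[3], and for Gaussian designs by Sur and Candès (2019)[16]. These works do not select among models. In Gaussian white noise, components can be selected at the nonparametric testing rate, which is below the estimation rate (Ingster 1993[5]; Butucea and Stepanova 2017[2]).

In this paper we show that this rate,

$$\rho_n=(\sqrt{\log n}/n)^{2r/(4r+1)},$$

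suffices in the GVCPLM with $p\le cn/\log n$ unrestricted constants and polynomially many varying coefficients. We assume a bounded, well conditioned design of unknown law, a bounded response and linear predictor, and an analytic link. For links with finitely many derivatives, one term is added to the signal condition. For logistic regression we prove that neither $\rho_n$, for polynomially large $p$, nor the order $n/\log n$ can be improved over these designs.

The main tool is an almost unbiased estimator that is a *globally Lipschitz* function of the responses. It therefore has Gaussian tails at every confidence level, which lets us compare exponentially many structures at no further cost in $p$.

Several ingredients have precedents. Complex randomization for removing bias goes back to Stefanski (1989)[15], and Lipschitz extension from typical data sets is used in differential privacy (Kasiviswanathan et al. 2013[6]). We count wrong models as in Wainwright (2009)[19], and Lemma 2.2 adapts Rudelson and Vershynin (2008)[13]. Our lower bound for large $p$ uses moment matching, as do Wu and Yang (2019)[21] for support sizes, and Verzelen and Gassiat (2018)[18] and Lu (2026)[11] for linear models with unknown design.

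Section 2 gives the procedure and its guarantees. Section 3 treats logistic and Poisson regression and contains the lower bounds. Section 4 concludes.

## 2. Identification for the GVCPLM via Debiased Fits

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_2$ for the norm of $L^2[0,1]$. For $v\in\mathbb R^n$, let $\|v\|_n=\|v\|/\sqrt n$.

### 2.1. Spline Approximation

Fix $K\ge1$, and write $r=r_0+\upsilon$ with $r_0$ a non-negative integer and $0<\upsilon\le1$. Let $\mathcal H$ consist of the functions with $|f^{(r_0)}(t)-f^{(r_0)}(t')|\le K|t-t'|^\upsilon$ on $[0,1]$.

Fix $m>r_0$. For $q\ge m$, let $B_0,\dots,B_q$ be the B-splines of order $m$ on equally spaced knots. They are non-negative, sum to one, and satisfy $\sum a_l^2\le Cq\|\sum a_lB_l\|_2^2$. Let $b=(b_1,\dots,b_q)^\top$ be an orthonormal basis of the splines with integral zero, and let $\Pi_q$ be the projection onto its span. Then $\|b(t)\|^2\le Cq$. Every $\gamma\in\mathcal H$ with integral zero is within $Cq^{-r}$, uniformly, of some $\gamma^q$ in this span (Schumaker 1981[14], Corollary 6.21).

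For $F\subset\{1,\dots,p\}$ with $|F|\le2d$, put

$$Z^F=\big(X^\top,\ (X_jb(T)^\top)_{j\in F}\big)^\top,\qquad D=p+2dq.$$

A parameter $\theta$ for $Z^F$ consists of $p$ constants and splines $\gamma_j^\theta$, $j\in F$.

### 2.2. Approach

Suppose that $|Y|\le K$. Independently for each observation, let $Y_i'$ equal $2Y_i$ with probability $1/2$, and otherwise be uniform on $[-2K,2K]$. This preserves the conditional mean.

Divide the sample into two halves. On half $\iota\in\{1,2\}$, let $\widehat\theta_F^{(\iota)}=\Theta(Y')$, where $\Theta$ is the map of Lemma 2.1 below for the design $(Z_i^F)$. If the design violates the hypotheses of that lemma, put $\widehat\theta^{(\iota)}_F=0$.

Choose a resolution $q_0\ge m$ and a threshold $\lambda_n$. For $B\subset F$, let $L_B\theta=(\Pi_{q_0}\gamma_j^\theta)_{j\in B}$. This linear map has norm at most one and rank at most $|B|q_0$. For disjoint $A$ and $B$, define

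$$Q(A,B)=\big\langle L_B\widehat\theta^{(1)}_{A\cup B},\ L_B\widehat\theta^{(2)}_{A\cup B}\big\rangle .$$

A set $A$ with $|A|\le d$ is *adequate* if $Q(A,B)\le|B|\lambda_n^2$ for all $B$ disjoint from $A$ with $1\le|B|\le d$. Let $\widehat S_2$ be an adequate set of smallest size, or $\emptyset$ if there is none.

Finally, read $\widehat\beta_j$ and $\widehat\gamma_j$ from $\widehat\theta^{(1)}_{\widehat S_2}$, and put $\widehat\phi_j=\widehat\beta_j+\Pi_{q_1}\widehat\gamma_j$ for some $q_1\ge m$. The oracle estimators $\widetilde\beta_j,\widetilde\phi_j$ are defined in the same way from $\widehat\theta^{(1)}_{S_2}$.

### 2.3. Asymptotic Results

We use the following conditions.

- (A1) $T$ has a density on $[0,1]$ with values in $[1/K,K]$.
- (A2) $|X_j|\le K$ for all $j$, and the eigenvalues of $E(XX^\top|T)$ lie in $[1/K,K]$ almost surely.
- (A3) $|Y|\le K$, and $\eta$ lies in a compact interval $I$ almost surely.
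- (A4) On an open interval containing $I$, $\mu'>0$, and $\mu$ is either real analytic or $s\ge2$ times continuously differentiable.
- (A5) $|S_2|\le d$, where $d\ge1$, and $\gamma_j\in\mathcal H$ for $j\in S_2$.
- (A6) $p\log n+dq\log^4n\le cn$ and $dq^{-r}\le c$.

The constants $c,C>0$ depend only on $K,I,\mu,r,m,s$, and the $c$ in (A6) is sufficiently small. The procedure uses $K$, $I$ and the upper bound $d$. The bounded response in (A3) is stronger than the moment conditions of [20]; Section 3 shows how to include Poisson responses.

Under (A1) and (A2), $\|Z^F\|^2\le CD$, and the eigenvalues of $EZ^FZ^{F\top}$ lie in $[K^{-2},K^2]$.

Call a random variable *$M$-regular* if it is an $M$-Lipschitz function of a standard normal variable. If a law on a bounded interval dominates a positive multiple of Lebesgue measure there, its quantile function is Lipschitz. Hence $Y_i'$ is $C$-regular given the covariates.

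We need three standard results.

- *Gaussian concentration* ([1], Theorem 5.6). If $V$ has independent $M$-regular coordinates and $f$ is real and $L$-Lipschitz, then $\Pr(|f(V)-Ef(V)|>ML\sqrt{2x})\le2e^{-x}$.
- *Matrix Bernstein inequality* [17]. Let $A_i$ be independent centred $D\times D$ matrices with $\|A_i\|\le a$, and suppose that $\|\sum EA_iA_i^*\|,\|\sum EA_i^*A_i\|\le v$. Then $\Pr(\|\sum A_i\|\ge t)\le2D\exp\{-t^2/(2v+2at/3)\}$.
- *Kirszbraun's theorem* [7]. A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

The two lemmas are stated for sample size $n$ and are later applied to each half.

**2.1. Lemma.** *Let $J$ be a compact interval, $M\ge1$ and $0<h\le1$. Let $\psi$ be holomorphic near the closed $h$-neighbourhood of $J$ in $\mathbb C$, with $|\psi|,|\psi'|,|\psi''|\le M$ on that neighbourhood. Suppose that $\psi$ is real and $\psi'\ge1/M$ on $J$. Let $z_1,\dots,z_n$ be real vectors of dimension at most $D$ such that $\|z_i\|^2\le MD$ and the eigenvalues of $n^{-1}\sum z_iz_i^\top$ lie in $[1/M,M]$. Put $\mathcal T=\{\theta: z_i^\top\theta\in J\text{ for all }i\}$, a set of real vectors.*

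*There are $c_0,C>0$, depending only on $M$ and $J$, such that if $D\log n\le c_0h^2n$, some map $\Theta$ on $\mathbb R^n$ has both of the following properties.*

*(a) $\|\Theta(y)-\Theta(y')\|\le C\|y-y'\|_n$ for all $y,y'$.*

*(b) If $\theta\in\mathcal T$ and the $Y_i$ are independent and $M$-regular, with $|Y_i|\le M$ and $EY_i=\psi(z_i^\top\theta)$, then $\|E\Theta(Y)-\theta\|\le C/n$.*

*Proof.* Let $W_i=4e^{\mathrm i\varphi_i}$, where the $\varphi_i$ are independent of each other and of $Y$, with density $(2+\cos\varphi)/(4\pi)$ on $[-\pi,\pi]$. Then $W_i$ is $C$-regular, $EW_i=1$, and $EW_i^l=0$ for $l\ge2$. So for $f$ holomorphic on $|\zeta|<5$,

$$Ef(W_i)=f(0)+f'(0). \tag{2.1}$$

Put $\kappa=1/(4M^2)$, $\varepsilon=\kappa h/(5M^2)$ and $\|v\|_*=\max_i|z_i^\top v|$. Note that $\|v\|/\sqrt M\le\|v\|_*\le\sqrt{MD}\|v\|$. For $\theta\in\mathcal T$, let $\mathcal B_\theta$ be the set of complex $\vartheta$ with $\|\vartheta-\theta\|_*\le\varepsilon$. All its elements have norm at most $C$. For complex $w$ with $|w_i|\le5$ and real $y$ with $|y_i|\le M$, define

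$$U(w,y;\vartheta)=n^{-1}\sum_iw_iz_i\{y_i-\psi(z_i^\top\vartheta)\}.$$

*Step 1: comparing zeros.* For $\theta,\theta'\in\mathcal T$, let $g_i\in[1/M,M]$ be the average of $\psi'$ over the segment from $z_i^\top\theta$ to $z_i^\top\theta'$. Put

$$G=n^{-1}\sum g_iz_iz_i^\top,\qquad \Delta_{\theta\theta'}(w)=\Big\|n^{-1}\sum(w_i-1)g_iz_iz_i^\top\Big\|.$$

The eigenvalues of $G$ are at least $4\kappa$. For each fixed pair and small $c_0$, the matrix Bernstein inequality gives

$$\Pr\{\Delta_{\theta\theta'}(W)>\kappa/2\}\le2De^{-cn/D}\le n^{-9}. \tag{2.2}$$

Let $\vartheta\in\mathcal B_\theta$ and $\vartheta'\in\mathcal B_{\theta'}$. The average $\widehat g_i$ of $\psi'$ between $z_i^\top\vartheta$ and $z_i^\top\vartheta'$ differs from $g_i$ by at most $M\varepsilon$. Hence, if $\Delta_{\theta\theta'}(w)\le\kappa$, the matrix $\widehat G=n^{-1}\sum w_i\widehat g_iz_iz_i^\top$ satisfies

$$U(w,y;\vartheta)-U(w,y;\vartheta')=\widehat G(\vartheta'-\vartheta),\qquad\|\widehat G-G\|\le2\kappa. \tag{2.3}$$

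Suppose in addition that $\vartheta$ is a zero for $(w,y)$ and $\vartheta'$ is a zero for $(w',y')$. Then

$$U(w,y;\vartheta')=n^{-1}\sum z_i\big[(w_i-w_i')\{y_i'-\psi(z_i^\top\vartheta')\}+w_i(y_i-y_i')\big].$$

Since $\|n^{-1}\sum a_iz_i\|\le\sqrt{M/n}\,\|a\|$, we obtain

$$\|\vartheta-\vartheta'\|\le Cn^{-1/2}(\|w-w'\|+\|y-y'\|). \tag{2.4}$$

Let $\mathcal A_\theta$ be the compact set of $(w,y)$ for which $\Delta_{\theta\theta}(w)\le\kappa$ and $U(w,y;\cdot)$ has a zero in $\mathcal B_\theta$. By (2.4) this zero is unique and is a $C/\sqrt n$-Lipschitz function of $(w,y)$. Extend it by Kirszbraun's theorem, and compose with the Euclidean projection onto the convex set $\mathcal B_\theta$. Call the result $f_\theta$.

*Step 2: $f_\theta(W,Y)$ is almost unbiased.* Call $(w,y)\in\mathcal A_\theta$ *safe* if $\Delta_{\theta\theta}(w)\le\kappa/2$ and $\|f_\theta(w,y)-\theta\|_*\le\varepsilon/2$. In a safe point, replace one pair $(w_l,y_l)$ by any $(\zeta,u)$ with $|\zeta|\le5$ and $|u|\le M$. We claim that the new point is in $\mathcal A_\theta$, with its zero in the interior of $\mathcal B_\theta$.

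Indeed, $\Delta_{\theta\theta}$ changes by at most $CD/n\le\kappa/2$, and the new $U$ has norm at most $C\sqrt D/n$ at the old zero. By (2.3) with $\theta'=\theta$, the map $\vartheta\mapsto\vartheta+G^{-1}U(\vartheta)$ is $1/2$-Lipschitz on $\mathcal B_\theta$. It therefore preserves a Euclidean ball of radius $C'\sqrt D/n$ about the old zero. That ball has $\|\cdot\|_*$-radius at most $C''D/n\le\varepsilon/4$, and the contraction principle proves the claim.

By uniqueness and the implicit function theorem, the new zero $\vartheta(\zeta,u)$ is holomorphic in $|\zeta|<5$. Its value at $\zeta=0$ does not depend on $u$. Its derivative there is $n^{-1}\widehat G^{-1}z_l\{u-\psi(z_l^\top\vartheta(0,u))\}$, where $-\widehat G$ is the Jacobian of $U$ at $\zeta=0$. This derivative is affine in $u$, so (2.1) gives

$$E\vartheta(W_l,Y_l)=E\vartheta(W_l,EY_l). \tag{2.5}$$

Now take $Y$ as in (b), and put

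$$Y^l=(Y_1,\dots,Y_l,EY_{l+1},\dots,EY_n),\qquad F_l=f_\theta(W,Y^l)-\theta.$$

Then $\|F_l\|\le\sqrt M$. We prove by induction that

$$\|EF_l\|\le2\sqrt M(l+1)n^{-7}. \tag{2.6}$$

When $\Delta_{\theta\theta}(W)\le\kappa/2$, the point $(W,Y^0)$ is safe with zero $\theta$. So (2.2) gives the case $l=0$.

Assume (2.6) for all indices $k<l$. Then $\|EF_k\|_*\le\varepsilon/4$. Each $z_i^\top F_k$ is $C\sqrt{D/n}$-Lipschitz in $(W,Y)$, so Gaussian concentration gives

$$\Pr(\|F_k\|_*>\varepsilon/2)\le4ne^{-c\varepsilon^2n/D}\le n^{-9}.$$

Thus, with probability at least $1-n^{-7}$, we have $\Delta_{\theta\theta}(W)\le\kappa/2$ and $\|F_k\|_*\le\varepsilon/2$ for all $k<l$. On this event the claim shows successively that $(W,Y^0),\dots,(W,Y^{l-1})$ are safe and that $(W,Y^l)\in\mathcal A_\theta$.

Consider the larger event that *some* value of the $l$-th pair makes $(W,Y^{l-1})$ safe. It depends only on the other coordinates. On it, (2.5) shows that $F_l-F_{l-1}$ has mean zero given those coordinates. Hence $\|EF_l-EF_{l-1}\|\le2\sqrt Mn^{-7}$, which proves (2.6). Taking $l=n$,

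$$\|Ef_\theta(W,Y)-\theta\|\le Cn^{-6},\qquad\Pr\{(W,Y)\notin\mathcal A_\theta\}\le n^{-7}. \tag{2.7}$$

*Step 3: removing the dependence on $\theta$.* Put

$$\Theta_\theta(y)=\operatorname{Re}Ef_\theta(W,y),\qquad\mathcal G_\theta=\big\{y:\Pr\{(W,y)\notin\mathcal A_\theta\}\le n^{-3}\big\}.$$

By (2.7) and Markov's inequality, $\Pr(Y\notin\mathcal G_\theta)\le n^{-4}$. Let $y\in\mathcal G_\theta$ and $y'\in\mathcal G_{\theta'}$, for any $\theta,\theta'\in\mathcal T$. By (2.2), inequality (2.4) applies with $w=w'=W$ outside an event of probability $3n^{-3}$. Therefore

$$\|\Theta_\theta(y)-\Theta_{\theta'}(y')\|\le C\|y-y'\|_n+Cn^{-3}. \tag{2.8}$$

Take a maximal $n^{-2}$-separated subset of the bounded set $\bigcup_\theta\mathcal G_\theta$. To each of its points $y$, assign $\Theta_\theta(y)$ for some $\theta$ with $y\in\mathcal G_\theta$. By (2.8) this assignment is $C/\sqrt n$-Lipschitz. Extend it by Kirszbraun's theorem and project onto a ball of radius $C$ containing the assigned values.

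The resulting map $\Theta$ satisfies (a). By (2.8) and maximality, $\|\Theta-\Theta_\theta\|\le Cn^{-2}$ on every $\mathcal G_\theta$. With (2.7), this gives (b). □

We now specify $\psi$. Fix a compact interval $J$, inside the open interval of (A4), that contains $I$ in its interior. If $\mu$ is analytic, take $\psi=\mu$ and a small fixed $h$.

Otherwise, extend $\mu$ from a neighbourhood of $J$ to a compactly supported $C^s$ function, and let $\psi=\mu*\{h^{-1}k(\cdot/h)\}$. Here $k$ is real, and its Fourier transform is smooth, compactly supported and equal to one near zero. Taylor's formula gives $|\psi-\mu|\le Ch^s$ and $|\psi'-\mu'|\le Ch$ on $J$. The function $\psi$ is entire. Since $\sup_{|y|\le1}\int|k(x+\mathrm iy)|\,dx<\infty$, it and its first two derivatives are bounded on $|\operatorname{Im}z|\le h$, uniformly in $h$. Take $h=C(D\log n/n)^{1/2}$ with $C$ large.

In both cases (A6) lets us apply the lemma with a fixed large $M$. To make $\Theta$ measurable in the covariates, first round the entries of $Z_i^F$ to multiples of $n^{-3}$, so that only countably many designs occur. This changes the eigenvalues and linear predictors below by $O(n^{-2})$, and we omit it from the notation.

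**2.2. Lemma.** *Under (A1), (A2) and (A6), with probability at least $1-1/n$, the eigenvalues of $n^{-1}\sum Z_i^FZ_i^{F\top}$ lie in $[1/(2K^2),2K^2]$ simultaneously for all $|F|\le2d$.*

*Proof.* Let $P_n$ and $P$ denote the empirical and population means. Let $u$ range over the functions $X^\top\beta$ with $\|\beta\|\le1$. Let $v$ range over the functions $\sum_{j\in F}X_j\gamma_j(T)$, where $|F|\le2d$ and the $\gamma_j$ are in the span of $b$ with $\sum\|\gamma_j\|_2^2\le1$. It suffices to show that

$$\Xi=\sup_{u,v}|(P_n-P)(u+v)^2|\le1/(2K^2).$$

The functions $(u+v)^2$ and their variances are bounded by $CD$. So Talagrand's inequality ([1], Theorem 12.5) gives $\Xi\le2E\Xi+C\sqrt{D\log n/n}$ with probability at least $1-1/n$. We show that $E\Xi$ is small. For the part involving $u$ alone, the matrix Bernstein inequality gives $E\sup_u|(P_n-P)u^2|\le C\sqrt{p\log n/n}$.

Condition on the sample and regard $v$ as a vector in $\mathbb R^n$. Write $v=\sum_lB_l(T)X^\top a_l$, where $\sum_l\|a_l\|_1^2\le Cdq$. Fix $\epsilon>0$. If $K\|a_l\|_1\le\epsilon$, put $k_l=0$ and approximate $a_l$ by zero. Otherwise put $k_l=\lceil K\|a_l\|_1/\epsilon\rceil$.

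In the second case, sample $Ck_l^2\log n$ signed coordinates and apply Hoeffding's inequality. This shows that $(X_i^\top a_l)_{i\le n}$ is uniformly within $\epsilon$ of one of $\exp(Ck_l^2\log^2n)$ fixed vectors. We have $\sum k_l^2\le Cdq/\epsilon^2$, so there are at most $(q+2)^{Cdq/\epsilon^2}$ sequences $(k_l)$. As the $B_l$ form a partition of unity, the covering number of the class of $v$ in the maximum norm satisfies

$$\log\mathcal N(\epsilon)\le Cdq\,\epsilon^{-2}\log^2n. \tag{2.9}$$

Put $\tau=\sqrt{dq/n}\log^2n$, $R=\sup_v\|v\|_n$ and $R'=\|P_nXX^\top\|^{1/2}$. Let the $g_i$ be independent standard normal variables. The increments of $n^{-1}\sum g_iv_i^2$ have standard deviation at most $2R\|v-v'\|_\infty/\sqrt n$. Symmetrization and Dudley's entropy integral, taken over $1/n\le\epsilon\le C\sqrt{dq}$, give

$$E\sup_v|(P_n-P)v^2|\le C\tau ER.$$

Since $R^2\le K^2+\sup_v|(P_n-P)v^2|$, this expectation is at most $C\tau$, and $ER\le C$.

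For the cross term, symmetrization reduces the problem to bounding $E\sup_vN(v)$, where $N(v)=\|n^{-1}\sum g_iv_iX_i\|$. Let $\epsilon_k=2^{-k}\epsilon_0$, where $\epsilon_0=C\sqrt{dq}$ bounds every $\|v\|_\infty$. Stop at the first $k_1=O(\log n)$ with $\epsilon_{k_1}\le1/n$.

Let $v^0=0$. For $k\ge1$, let $v^k$ be a nearest point to $v$ in an $\epsilon_k$-net, with all entries of modulus at most $2\epsilon_k$ set to zero. Then $\|v-v^k\|_\infty\le3\epsilon_k$, and $\delta^k=v^k-v^{k-1}$ satisfies $|\delta_i^k|\le9\epsilon_k1\{|v_i|>\epsilon_k\}$. Hence $\sum_k\|\delta^k\|_n^2\le CR^2$, and

$$\sum_k\|\delta^k\|_n\le CR\sqrt{\log n}.$$

For fixed $\delta$, the variable $N(\delta)$ has mean at most $K\sqrt{p/n}\,\|\delta\|_n$ and is $R'\|\delta\|_\infty/\sqrt n$-Lipschitz in $g$. By (2.9), its largest excess over its mean at level $k$ has expectation at most $CR'\sqrt{dq/n}\log n$. The remainder $v-v^{k_1}$ contributes at most $3R'/n$. Summing over $k$ gives

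$$E_g\sup_vN(v)\le CR\sqrt{p\log n/n}+CR'\tau.$$

Since $ER'\le C$, we conclude that $E\Xi\le C\sqrt{p\log n/n}+C\tau$. This is small by (A6). □

Define

$$a_n=\sqrt d\,q^{-r}+(D\log n/n)^{s/2},\qquad\delta_n=\frac{\{(q_0+\log n)\log n\}^{1/4}}{\sqrt n}+q_0^{-r}+a_n,$$

where the second term of $a_n$ is omitted if $\mu$ is analytic.

**2.3. Theorem.** *Under (A1)–(A6), with probability at least $1-C/n$,*

*(i) $\max_j|\widetilde\beta_j-\beta_j|\le C(\sqrt{\log n/n}+a_n)$;*

*(ii) $\max_j\|\widetilde\phi_j-\phi_j\|_2\le C(\sqrt{(q_1+\log n)/n}+q_1^{-r}+a_n)$.*

*Proof.* Put $t_i=\sum_{j\in S_2}X_{ij}(\gamma_j-\gamma_j^q)(T_i)$. Then $|t_i|\le Cdq^{-r}$, and (A2) gives $Et_i^2\le Cdq^{-2r}$. By Bernstein's inequality, the average of $t_i^2$ on each half is at most $C'dq^{-2r}$, except with probability $2e^{-cn/d}\le C/n$. Condition on covariates for which this holds and for which the conclusion of Lemma 2.2 holds on both halves.

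For $F\supset S_2$ with $|F|\le2d$, let $\theta_F$ consist of $\beta$ and the $\gamma_j^q$. By (A6), $Z_i^{F\top}\theta_F=\eta_i-t_i\in J$. The errors $e_i=\mu(\eta_i)-\psi(\eta_i-t_i)$ are bounded and satisfy $\|e\|_n\le Ca_n$. Apply Lemma 2.1(b) to $Y'-e$, and then Lemma 2.1(a). This gives

$$\|E\widehat\theta_F^{(\iota)}-\theta_F\|\le C(a_n+1/n). \tag{2.10}$$

Let $L$ be a fixed linear map with norm at most one and rank at most $\ell$. Put $\xi=L(\widehat\theta^{(\iota)}_F-E\widehat\theta_F^{(\iota)})$. By Lemma 2.1(a) and Gaussian concentration, each coordinate of $\xi$ in an orthonormal basis of the range of $L$ has variance at most $C/n$. So $E\|\xi\|^2\le C\ell/n$. The norm $\|\xi\|$ is also Lipschitz in $Y'$, whence

$$\Pr\big\{\|\xi\|>C\sqrt{(\ell+x)/n}\big\}\le2e^{-x}\qquad\text{for all }x>0. \tag{2.11}$$

Take $F=S_2$ and $x=2\log n$, and let $L$ return $\beta_j$ or $\Pi_{q_1}\gamma_j^\theta$. A union bound over $j$ and the spline approximation bound finish the proof. □

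For an analytic link neither bound involves $p$, whereas the bounds in Theorem 2.1 of [20] contain $\sqrt{p/n}$. The next proof depends on (2.11) holding for all $x$, since it needs $x$ as large as $3d\log n$.

**2.4. Theorem.** *(Selection Consistency). Assume (A1)–(A6). There is a constant $C_0$ such that, if $\lambda_n\ge C_0\delta_n$ and $\min_{j\in S_2}\|\gamma_j\|_2\ge3\lambda_n$, then*

$$\Pr\big(\widehat S_2=S_2,\ \ \widehat\beta_j=\widetilde\beta_j\text{ and }\widehat\phi_j=\widetilde\phi_j\text{ for all }j\big)\ge1-C/n.$$

*Proof.* Condition on the covariates as in the preceding proof. Fix disjoint $A,B$ with $F=A\cup B\supset S_2$, and let $k=|B|$ and $x=3k\log n$. Write

$$L_B\widehat\theta_F^{(\iota)}=v+e_\iota+\xi_\iota,$$

where $v=L_B\theta_F$, the bias $e_\iota$ is bounded by (2.10), and $\xi_1,\xi_2$ are independent and centred. Then

$$Q(A,B)=\langle v+e_1,v+e_2\rangle+\langle v+e_1,\xi_2\rangle+\langle\xi_1,v+e_2+\xi_2\rangle.$$

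Apply (2.11) with rank one to the last two terms, conditioning on $\xi_2$ for the last. Apply it with rank $kq_0$ to $\|\xi_2\|$. With probability at least $1-6n^{-3k}$, we get

$$\big|Q(A,B)-\|v\|^2\big|\le\tfrac12\|v\|^2+C\Big\{a_n^2+\frac{\sqrt{x(kq_0+x)}}n\Big\}\le\tfrac12\|v\|^2+C_1k\delta_n^2. \tag{2.12}$$

We need (2.12) for two families of pairs.

- The first has $A=S_2$ and $B$ disjoint from $S_2$. It contains at most $p^k$ pairs with $|B|=k$.
- The second has $A\ne S_2$, $|A|\le|S_2|$ and $B=S_2\setminus A$. Here $k\ge1$ and $|A\setminus S_2|\le k$, so there are at most $p^k(p+1)^k$ pairs with $|B|=k$.

Since $p<n$, (2.12) holds for all these pairs with probability at least $1-C\sum_{k\ge1}n^{-k}\ge1-C'/n$. Choose $C_0^2>C_1$.

In the first family $v=0$, so $Q(S_2,B)\le k\lambda_n^2$ and $S_2$ is adequate.

In the second family, for $C_0$ large and every $j\in B$,

$$\|\Pi_{q_0}\gamma_j^q\|_2\ge3\lambda_n-C(q_0^{-r}+q^{-r})\ge2\lambda_n.$$

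Thus $\|v\|^2\ge4k\lambda_n^2$ and $Q(A,B)>k\lambda_n^2$, so $A$ is not adequate.

Hence $S_2$ is the unique smallest adequate set. The equality with the oracle estimators follows from their definition. □

Even for $s=2$, the growth and signal conditions of [20] imply ours when $q\ge\log n$. To see this, take $q_0=q$ and note that $D\log n/n\le\sqrt{D/n}$ for large $n$ under (1.2). For analytic links the gain is much larger.

**2.5. Corollary.** *Assume (A1)–(A5) with $\mu$ analytic and $r>1/4$. Suppose that*

$$p\le\frac{cn}{\log n},\qquad d\le n^a\quad\text{for some fixed }a<\frac{2r(4r-1)}{(2r+1)(4r+1)}.$$

*Take $q_0\asymp\rho_n^{-1/r}$, $q\asymp d^{1/(2r)}q_0$ and $\lambda_n=C\rho_n$ with $C$ large. If $\min_{j\in S_2}\|\gamma_j\|_2\ge3C\rho_n$, then $\Pr(\widehat S_2=S_2)\to1$. With $q_1\asymp n^{1/(2r+1)}$, also $\max_j\|\widehat\phi_j-\phi_j\|_2=O_P(n^{-r/(2r+1)})$.*

*Proof.* These choices give $\delta_n\asymp a_n\asymp\rho_n=o(n^{-r/(2r+1)})$. The bound on $a$ gives $dq\log^4n=o(n)$. It also gives $dq^{-r}\asymp\sqrt d\rho_n\to0$, because $a<4r/(4r+1)$. So (A6) holds, and Theorems 2.3 and 2.4 apply. □

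For $r=2$ the requirements compare as follows.

| | Theorem 2.3 of [20] | Corollary 2.5 |
|---|---|---|
| Number of covariates | $o(n^{1/2})$ | $cn/\log n$ |
| Number of varying coefficients | $o(n^{1/4})$ | $n^a$, $a<28/45$ |
| Signal strength | $\gg n^{-2/5}$, growing with $p$ and $d$ | $Cn^{-4/9}(\log n)^{2/9}$ |

### 2.4. Computation

The procedure searches over subsets, and $\Theta$ is obtained from an extension theorem. We do not have a polynomial-time implementation. The results describe what the data permit.

## 3. Examples

**Example 1.** The logistic link is analytic, so Corollary 2.5 applies. To assess its sharpness, fix $K\ge48$ and $I\supset[-1,1]$. Let $\rho^*$ be the infimum of the $\rho$ for which some rule, possibly randomized, recovers $S_2$ with probability at least $2/3$ in every logistic model satisfying (A1)–(A5) and $\min_{j\in S_2}\|\gamma_j\|_2\ge\rho$.

**3.1. Theorem.** *For all $d\ge1$ and large $n$, the following hold.*

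*(i) If $p\ge n^\epsilon$ for a fixed $\epsilon>0$, then $\rho^*\ge c_\epsilon\rho_n$.*

*(ii) If $\omega=p\log n/n\ge500$, then $\rho^*\ge c(1+n/p)^{-1/2}n^{-9/\log\omega}$.*

*Proof.* In both parts $T$ is uniform. We compare a prior with $S_2=\emptyset$ to a prior with $|S_2|=1$.

(i) We follow Ingster's method [5]. Let $X$ be uniform on $\{\pm1\}^p$ and independent of $T$. Under the null, all coefficients vanish.

Fix a smooth $\chi\ne0$ supported in $(0,1)$, with $|\chi|\le1$ and $\int\chi=0$. Put $k=\lceil\rho_n^{-1/r}\rceil$ and $\alpha=c_1k^{-r}$. Under the alternative, choose $j$ and signs $\varsigma_l$ uniformly, and let the only nonzero coefficient be

$$\gamma_j(t)=\alpha\sum_{l=1}^k\varsigma_l\chi(kt-l+1).$$

For small $c_1$ this function is in $\mathcal H$, and its norm is of order $c_1\rho_n$.

The likelihood ratio of one observation is $1+(2Y-1)X_j\tanh\{\gamma_j(T)/2\}$. The null expectation of the product of two such ratios is $1$ if $j\ne j'$. If $j=j'$, it is $1+(v/k)\sum\varsigma_l\varsigma_l'$, where $v=\int\tanh^2(\alpha\chi/2)\le\alpha^2$. So the chi-square divergence of the mixture from the null is at most

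$$p^{-1}\exp\{n^2\alpha^4/(2k)\}\le n^{-\epsilon+c_1^4/2}.$$

This tends to zero for small $c_1$, which proves (i).

(ii) *The design.* Let $N$ be the power of $4$ with $N\le p-1<4N$, and put $\nu=n/N\le5n/p$. Let $H$ be the Kronecker power of $\mathbf 1\mathbf 1^\top-2I_4$ of order $N$, with rows $H_j^\top$. It is symmetric with entries $\pm1$, and $H^2=NI_N$ and $H\mathbf 1=\sqrt N\mathbf 1$.

Given $\pi\in[1,2]^N$, draw a label uniformly from $\{0,\dots,N\}$, independently of $T$. The first $N+1$ covariates are as follows.

- For label $0$, they equal $(0,\mathbf 1^\top)$.
- For label $j\ge1$, they equal $((1+T)^{-1},H_j^\top)$ with probability $\pi_j/2$, in which case we call the observation *active*. Otherwise they are zero.

The remaining covariates are independent random signs with zero coefficients.

To check (A2), take a vector $(u_0,u)\in\mathbb R^{N+1}$. Put $u_0'=u_0/(1+T)$ and $y=Hu$, and let $\bar y$ be the mean of the entries of $y$. Then $\|y\|^2=N\|u\|^2$ and $\mathbf 1^\top u=\sqrt N\bar y$. The conditional quadratic form is

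$$\frac1{N+1}\Big\{\sum_j\frac{\pi_j}2(u_0'+y_j)^2+N\bar y^2\Big\}.$$

Since $(u_0'+\bar y)^2+\bar y^2\ge(u_0'^2+\bar y^2)/3$, it lies between $1/48$ and $3$ times $u_0^2+\|u\|^2$.

*The priors.* Put $k=\lceil4\log n/\log\omega\rceil$ and $w=(1+\nu)^{-1/2}/10$. Define the signed measure

$$\sigma=2^{-k}\sum_{l=0}^k(-1)^l\binom kl\frac{\delta_{1+l/k}}{1+l/k},$$

where $\delta_x$ is the point mass at $x$. Its total variation is at most one. The measure $\pi\,\sigma(d\pi)$ is a $k$-th finite difference, so

$$\int\pi^l\,\sigma(d\pi)=0\quad(1\le l\le k),\qquad\int d\sigma=2^{-k}\binom{2k}k^{-1}\ge8^{-k}. \tag{3.1}$$

Draw independent pairs $(\pi_j,\eta_j)$, where $\pi_j$ has law proportional to $|\sigma|$. Under the null, $\eta_j=\pm w$ with equal probabilities, independently of $\pi_j$. Under the alternative, $\eta_j=w\operatorname{sign}\sigma(\{\pi_j\})$. Let $\Delta=E\eta_j$. Thus $\Delta=0$ under the null, and $w8^{-k}\le\Delta\le w$ under the alternative.

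Set $\phi_1(t)=\Delta(1+t)$, and give the next $N$ covariates the constant coefficients $N^{-1}H(\eta_j-\Delta)_{j\le N}$. An active observation with label $j$ then has linear predictor $\eta_j$. Label $0$ has linear predictor

$$\eta_0=N^{-1/2}\sum_{j\ge1}(\eta_j-\Delta),\qquad E\eta_0^2\le w^2.$$

So (A1)–(A5) hold outside a set of prior probability $w^2\le1/100$. Under the alternative, $S_2=\{1\}$ and $\|\gamma_1\|_2=\Delta/\sqrt{12}$.

*Indistinguishability.* Reveal the labels and the activity indicators, which can only help. The Kullback–Leibler divergence of a response with label $0$ from a fair coin is at most $\eta_0^2/8$. By Pinsker's inequality, replacing all these responses by fair coins changes each mixture by at most $w\sqrt\nu/4\le1/40$ in total variation. After this replacement, the data from different labels are independent given the labels.

Suppose that label $j\ge1$ occurs at most $k$ times. The probability of any pattern of activities and responses is then a polynomial $f(\pi_j,\eta_j)$ in $\pi_j$ of degree at most $k$. It depends on $\eta_j$ only if some observation is active, and in that case it is divisible by $\pi_j$. The difference between its two prior means is proportional to

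$$\int\{f(\pi,w)-f(\pi,-w)\}\,\sigma(d\pi),$$

which vanishes by (3.1).

The two modified mixtures therefore agree unless some label $j\ge1$ occurs more than $k$ times. For $\omega\ge500$, we have $e\nu/k\le5e\log\omega/(4\omega)\le\omega^{-1/2}$. So the probability of this exception is at most

$$N\nu^{k+1}/(k+1)!\le n(e\nu/k)^k\le n\omega^{-k/2}\le1/n.$$

The original mixtures are thus within $1/20+1/n$ in total variation. A rule with error at most $1/3$ on the class would have two average errors summing to at most $2/3+1/50$, which is impossible. Hence $\rho^*\ge w8^{-k}/\sqrt{12}$. Since $8^{-k}\ge n^{-9/\log\omega}/8$, this proves (ii). □

For $r$ and $d$ as in Corollary 2.5, we conclude that $\rho^*\asymp\rho_n$ whenever $n^\epsilon\le p\le cn/\log n$. Once $p\ge C_rn/\log n$ for a large enough constant $C_r$, the ratio $\rho^*/\rho_n$ grows as a power of $n$. If $p\log n/n\to\infty$, then $\rho^*\ge n^{-o(1)}$, even with a single varying coefficient. In particular, $p=o(n)$ is not enough.

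These statements concern the whole class of designs in (A2). A particular design may tolerate more covariates.

**Example 2.** Let $Y$ be conditionally Poisson with mean $e^\eta$, where $\eta\in I$. The response is unbounded, but $1\{Y\ge1\}$ is bounded and has conditional mean $1-\exp(-e^\eta)$. This function is entire and has positive derivative on the real line. Applied to the indicator, Theorems 2.3 and 2.4 and Corollary 2.5 hold for Poisson regression with the same rates.

## 4. Conclusions

Under (A1)–(A5) with an analytic link, and for $r$ and $d$ as in Corollary 2.5, up to $cn/\log n$ unrestricted constant coefficients can be included while the structure is still identified at signal strength $\rho_n$. For logistic regression over the same designs, this order of dimension is optimal, and so is the signal strength when $p$ grows polynomially. We have not shown that the range of $d$, or the extra term for non-analytic links, is optimal. An efficient algorithm, adaptation to unknown smoothness, and an extension to general unbounded responses remain open.

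## References

[1] Boucheron, S, Lugosi, G, Massart, P. *Concentration Inequalities.* Oxford University Press (2013).

[2] Butucea, C, Stepanova, N. *Adaptive variable selection in nonparametric sparse additive models.* Electronic Journal of Statistics. **11**, 2321–2357, 2017.

[3] Chang, W, Kuchibhotla, AK. *Sharp debiasing for smooth functional estimation in Banach spaces.* arXiv:2604.01470, 2026.

[4] Cheng, MY, Honda, T, Li, J, Peng, H. *Nonparametric independence screening and structure identification for ultra-high dimensional longitudinal data.* Annals of Statistics. **42**, 1819–1849, 2014.

[5] Ingster, YI. *Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III.* Mathematical Methods of Statistics. **2**, 1993.

[6] Kasiviswanathan, SP, Nissim, K, Raskhodnikova, S, Smith, A. *Analyzing graphs with node differential privacy.* Theory of Cryptography Conference, 457–476, 2013.

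[7] Kirszbraun, MD. *Über die zusammenziehende und Lipschitzsche Transformationen.* Fundamenta Mathematicae. **22**, 77–108, 1934.

[8] Li, D, Ke, Y, Zhang, W. *Model selection and structure specification in ultra-high dimensional generalised semi-varying coefficient models.* Annals of Statistics. **43**, 2676–2705, 2015.

[9] Lian, H. *Variable selection for high-dimensional generalized varying-coefficient models.* Statistica Sinica. **22**, 1563–1588, 2012.

[10] Lin, L, Su, F, Mou, W, Ding, P, Wainwright, MJ. *When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators.* arXiv:2411.02909, 2024.

[11] Lu, J. *Optimal linear functional estimation for proportionally high-dimensional linear models.* arXiv:2610.06875, 2026.

[12] Robins, JM, Li, L, Mukherjee, R, Tchetgen Tchetgen, E, van der Vaart, A. *Higher order estimating equations for high-dimensional models.* arXiv:1512.02174, 2015.

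[13] Rudelson, M, Vershynin, R. *On sparse reconstruction from Fourier and Gaussian measurements.* Communications on Pure and Applied Mathematics. **61**, 1025–1045, 2008.

[14] Schumaker, LL. *Spline Functions: Basic Theory.* Wiley, New York (1981).

[15] Stefanski, LA. *Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models.* Communications in Statistics, Theory and Methods. **18**, 4335–4358, 1989.

[16] Sur, P, Candès, EJ. *A modern maximum-likelihood theory for high-dimensional logistic regression.* Proceedings of the National Academy of Sciences. **116**, 14516–14525, 2019.

[17] Tropp, JA. *User-friendly tail bounds for sums of random matrices.* Foundations of Computational Mathematics. **12**, 389–434, 2012.

[18] Verzelen, N, Gassiat, E. *Adaptive estimation of high-dimensional signal-to-noise ratios.* Bernoulli. **24**, 3683–3710, 2018.

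[19] Wainwright, MJ. *Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting.* IEEE Transactions on Information Theory. **55**, 5728–5741, 2009.

[20] Wang, M, Wang, X, Amin, M. *Identification and estimation for generalized varying coefficient partially linear models.* Hacettepe Journal of Mathematics and Statistics. **47**, 1041–1060, 2018.

[21] Wu, Y, Yang, P. *Chebyshev polynomials, moment matching, and optimal estimation of the unseen.* Annals of Statistics. **47**, 857–883, 2019.
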